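# Which Risk Measures Are Preference Robust Shortfall Risk Measures Based on Cumulative Prospect Theory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu [19] introduced a worst-case shortfall risk measure for a decision maker whose value function and weighting functions in cumulative prospect theory are both ambiguous, and observed that it is a law invariant monetary risk measure. We ask which law invariant monetary risk measures arise in this way. The answer depends on the tolerance in the shortfall constraint. With positive tolerance, every such risk measure arises, provided that it has the Fatou property and accepts the zero position. Requiring S-shaped value functions adds exactly one convexity axiom. With zero tolerance, we characterize the class by finite systems of bilinear inequalities. These systems impose nothing on prospects with three outcomes. We solve them completely for four outcomes, where they already exclude some normalized convex risk measures. Finally, we prove that no axioms involving a bounded number of prospects can characterize the zero tolerance class.

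## 1 Introduction

Consider a bounded random loss $\xi$, a value function $v$ and two probability weighting functions $w^-,w^+$. Write $\theta=(v,w^-,w^+)$. Cumulative prospect theory (CPT) [16] assigns to $\xi$ the value

$$V_\theta(\xi):=\int_0^\infty w^+(\mathbb P(v(\xi)\ge t))\,dt-\int_{-\infty}^0 w^-(\mathbb P(v(\xi)\le t))\,dt. \tag{1.1}$$

Following Mao and Cai [9], the generalized shortfall risk measure with *tolerance* $\lambda$ is

$$\text{(GSR-CPT)}\qquad \inf\{x\in\mathbb R: V_\theta(\xi-x)\le\lambda\}. \tag{1.2}$$

Zhang and Xu [19] suppose that $\theta$ is only known to lie in an ambiguity set. They take the worst case of (1.2), after setting $\lambda=0$, and call it the preference robust generalized shortfall risk measure (PRGSR). Their model contains the one of Delage et al. [4], where only the value function is ambiguous, and the one of Wang and Xu [17], where only the weighting is. Zhang et al. [18] have recently developed elicitation methods for joint ambiguity sets. Both [18] and [19] note that a PRGSR is law invariant and monetary, and both give conditions for convexity and coherence.

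We study the converse question: *which risk measures are PRGSRs?* In other words, we ask what a modeller assumes about a capital requirement by declaring it to be the worst case over some set of CPT models.

With one source of ambiguity, a form of convexity always survives. If the weighting is linear, the acceptable laws are closed under mixing. If the value function is linear and there is a single distortion, the acceptable prospects are closed under comonotone averaging. The upper envelope theorems that we know rest on such properties. Kusuoka [8] and Frittelli and Rosazza Gianin [6] assume convexity, Song and Yan [14] assume comonotone convexity, and Cerreia-Vioglio et al. [3] impose a mixture axiom to obtain cautious expected utility. Without convexity, Mao and Wang [10] and Jia et al. [7] obtain *lower* envelopes. In particular, [7, Theorem 4.3] writes a general law invariant monetary risk measure as a minimum of suprema of penalized quantile averages. To our knowledge, no characterization is known under joint ambiguity, where $V_\theta$ is bilinear in the unknown functions and linear separation does not apply.

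For $\lambda>0$ we show that no convexity survives. Every law invariant monetary risk measure with the Fatou property and $\rho(0)\le0$ is a PRGSR (Theorem 3.1). Thus a single supremum replaces the min–sup of [7]. If the value functions must be S-shaped, the only additional restriction is comonotone convexity in the gains (Theorem 3.2).

The choice $\lambda=0$ gives a very different class. We characterize it by finite systems of inequalities (Theorem 4.1) and solve these systems for prospects with at most four outcomes (Theorem 4.2). We then prove that the class has no axioms of bounded size (Theorem 4.3).

We borrow some ideas. Representing monotone functions as suprema of min-type functions is a theme of abstract convexity [12], and the smoothed minima behind Theorem 3.1 are concave analogues of the distortion-exponential measures in [15]. Polisson et al. [11] reduce tests of finite data sets to grids, whereas Theorem 4.1 does so for an entire acceptance set. Theorem 4.3 is in the spirit of the non-axiomatizability theorem of Scott and Suppes [13].

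Section 2 recasts the question as a separation problem. Sections 3 and 4 treat positive and zero tolerance. Section 5 gives an application to elicitation, and Section 6 concludes.

Throughout, the probability space is atomless. A *prospect* is an element of $L^\infty$, and it is *simple* if it has finitely many outcomes. We write $y^\pm=\max\{\pm y,0\}$ and $[n]=\{1,\dots,n\}$. The distribution function and left quantile function of $\xi$ are $F_\xi$ and $Q_\xi$, and $\eta\preceq\xi$ means $F_\eta\ge F_\xi$. The set $\Theta$ consists of all triples of continuous, strictly increasing functions $v:\mathbb R\to\mathbb R$ and $w^\pm:[0,1]\to[0,1]$ with $v(0)=w^\pm(0)=0$ and $w^\pm(1)=1$.

## 2 Preference robust GSR-CPT and separation

As in [18, Definition 2.2] and [19, Proposition 2.2], ambiguity sets need not be Cartesian products.

**Definition 2.1 (PRGSR).** For $\lambda\ge0$ and a nonempty set $\mathcal U\subset\Theta$, let

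$$\rho^\lambda_{\mathcal U}(\xi):=\inf\Big\{x\in\mathbb R:\ \sup_{\theta\in\mathcal U}V_\theta(\xi-x)\le\lambda\Big\}. \tag{2.1}$$

A map $\rho:L^\infty\to\mathbb R$ is a *PRGSR with tolerance $\lambda$* if it has this form.

Let $\mathcal R$ be the class of law invariant, monotone and translation invariant maps $\rho:L^\infty\to\mathbb R$ with the Fatou property. The latter means that $\rho(\xi)\le\liminf\rho(\xi_n)$ for bounded sequences $\xi_n\to\xi$ a.s. We always write $\mathcal A=\{\rho\le0\}$ for the acceptance set.

By quantile coupling, the acceptance sets of members of $\mathcal R$ are exactly the nonempty proper subsets of $L^\infty$ that are closed downward under $\preceq$ and closed under convergence in law of bounded sequences. Following [1], we call $\rho$ *relevant* if $0\in\mathcal A$ and $\mathcal A$ contains no other nonnegative prospect.

It is useful to view (1.1) geometrically. For $\zeta\ge0$ put

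$$\Gamma(\zeta):=\{(t,p):t>0,\ 0<p<\mathbb P(\zeta>t)\},\qquad C_{v,w}(\zeta):=(dv\otimes dw)(\Gamma(\zeta)).$$

With $u(s):=-v(-s)$, we have

$$V_\theta(\xi)=C_{v,w^+}(\xi^+)-C_{u,w^-}(\xi^-). \tag{2.2}$$

A CPT model is therefore a pair of product measures. The normalization $w^\pm(1)=1$ can always be restored by moving constants into $v$ and $u$.

We say that $\theta$ *separates* $\xi$ if

$$\sup_{\eta\in\mathcal A}V_\theta(\eta)\le\lambda<V_\theta(\xi). \tag{2.3}$$

**Proposition 2.1.** *Every PRGSR $\rho$ belongs to $\mathcal R$ and satisfies $\rho(0)\le0$. If $\lambda=0$, it is relevant. Moreover, given $\Theta'\subset\Theta$, a risk measure $\rho\in\mathcal R$ equals $\rho^\lambda_{\mathcal U}$ for some $\mathcal U\subset\Theta'$ if and only if every simple $\xi\notin\mathcal A$ is separated by some $\theta\in\Theta'$.*

**Proof.** Each $V_\theta$ is $\preceq$-monotone, and by dominated convergence it is continuous along bounded sequences converging in law. It vanishes at $0$ and is positive at all other nonnegative prospects. Hence the acceptance set of $\rho^\lambda_{\mathcal U}$ is $\bigcap_{\theta\in\mathcal U}\{V_\theta\le\lambda\}$. This gives the first two claims and the "only if" part.

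For the "if" part, take $\mathcal U=\{\theta\in\Theta':V_\theta\le\lambda\text{ on }\mathcal A\}$. Every unacceptable prospect dominates a simple unacceptable one, so the intersection equals $\mathcal A$. ∎

A prospect may be acceptable only because it offers a huge gain with a tiny probability. The following lemma controls this effect.

**Lemma 2.1.** *Let $\rho\in\mathcal R$ and $\xi\notin\mathcal A$. There exist $\varepsilon>0$ and a continuous, strictly decreasing function $\tau:[0,\infty)\to(0,1)$ with limit $0$ such that every $\eta\in\mathcal A$ satisfies*

$$F_\eta(y)>F_\xi(y+\varepsilon)+\tau(y^-)\quad\text{for some }y\in\mathbb R. \tag{2.4}$$

**Proof.** Take $0<\varepsilon<\rho(\xi)$ and an integer $N>\|\xi\|_\infty+\varepsilon$. By the Fatou property, the law with distribution function

$$F_N(y):=\min\{1,F_\xi(y+\varepsilon)+\delta_N\}\,\mathbf 1_{\{y\ge-N\}}$$

is unacceptable for some $\delta_N\in(0,1)$. For $n\ge N$, the same property lets us choose $0<\delta_{n+1}\le\delta_n$ inductively so that $F_{n+1}:=F_n+\delta_{n+1}\mathbf 1_{[-n-1,-n)}$ is unacceptable.

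Choose $\tau\le\delta_N$ with $\tau(s)\le\delta_{n+1}$ whenever $s>n\ge N$. If (2.4) fails for $\eta$, then $F_\eta\le F_n$ for $n\ge\max\{N,\|\eta\|_\infty\}$, and so $\eta\notin\mathcal A$. ∎

The conclusion persists when $\varepsilon$ and $\tau$ decrease, so one pair serves any finite set of unacceptable prospects.

## 3 Representation with positive tolerance

In this section $\lambda>0$. If $0\in\mathcal A$, then to separate $\xi$ it suffices to find $\theta$ with

$$\sup_{\eta\in\mathcal A}V_\theta(\eta)<V_\theta(\xi). \tag{3.1}$$

Indeed, the left side is nonnegative, so multiplying $v$ by a suitable constant gives (2.3).

### 3.1 General value functions

**Theorem 3.1.** *A map $\rho:L^\infty\to\mathbb R$ is a PRGSR with tolerance $\lambda>0$ if and only if $\rho\in\mathcal R$ and $\rho(0)\le0$. The ambiguity set can be chosen to consist of rank dependent models with exponential value functions, that is,*

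$$v(y)=c(1-e^{-Ky})\ \text{ with } c,K>0,\qquad w^+(p)=1-w^-(1-p).$$

**Proof.** By Proposition 2.1, we only need (3.1) for a given $\xi\notin\mathcal A$. Take $\varepsilon,\tau$ from Lemma 2.1 and set

$$g(y):=\frac2\varepsilon\int_{y+\varepsilon/2}^{y+\varepsilon}F_\xi(z)\,dz+\frac{e^y}{1+e^y}\,\tau(y^-).$$

This function is continuous and strictly increasing, with $g(-\infty)=0$, $g(\infty)>1$ and

$$F_\xi(y+\varepsilon/2)\le g(y)\le F_\xi(y+\varepsilon)+\tau(y^-). \tag{3.2}$$

Let $T$ solve $g(T)=1$. Define $w^-$ by $w^-(g(y))=e^{K(y-T)}$ for $y\le T$, and let $w^+(p)=1-w^-(1-p)$ and $v(y)=1-e^{-Ky}$. Then

$$V_\theta(\eta)=1-e^{-KT}J(\eta),\qquad J(\eta):=\int_{\mathbb R}w^-(F_\eta(y))\,Ke^{K(T-y)}\,dy.$$

If $\eta\in\mathcal A$, then (2.4) and (3.2) give a point $y_0$ with $F_\eta(y_0)>g(y_0)$. Necessarily $y_0<T$, and integration over $[y_0,\infty)$ yields $J(\eta)\ge1$.

The integrand of $J(\xi)$ vanishes below $-\|\xi\|_\infty$. By (3.2), it is at most $Ke^{-K\varepsilon/2}$ for $y\le T+\varepsilon/2$. The remaining tail contributes at most $e^{-K\varepsilon/2}$. Hence

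$$J(\xi)\le\big(K(|T|+\varepsilon+\|\xi\|_\infty)+1\big)e^{-K\varepsilon/2}<1$$

for large $K$, which proves (3.1). ∎

### 3.2 S-shaped value functions

As in [19], $v$ is *S-shaped* if it is convex on $\mathbb R_-$ and concave on $\mathbb R_+$.

**Definition 3.1.** A risk measure is *convex in gains* if $(\eta_1+\eta_2)/2\in\mathcal A$ whenever $\eta_1,\eta_2\in\mathcal A$ are comonotone and $\eta_1^+=\eta_2^+$.

**Theorem 3.2.** *A map $\rho:L^\infty\to\mathbb R$ is a PRGSR with tolerance $\lambda>0$ and S-shaped value functions if and only if $\rho\in\mathcal R$, $\rho(0)\le0$ and $\rho$ is convex in gains.*

Here and below, a simple prospect $\xi$ has positive outcomes $t_1<\dots<t_k$ and negative outcomes $-s_1>\dots>-s_n$. We put

$$p_j:=\mathbb P(\xi\ge t_j),\qquad r_j:=\mathbb P(\xi\le-s_j),\qquad t_0=s_0=p_{k+1}=r_{n+1}:=0. \tag{3.3}$$

**Proof.** If $v$ is S-shaped, then $u$ is concave. So $C_{u,w^-}(\zeta)=\int_0^1u(Q_\zeta(1-p))\,dw^-(p)$ is concave in $Q_\zeta$. Since quantiles of comonotone variables add, necessity follows from (2.2).

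For sufficiency, fix a simple $\xi\notin\mathcal A$, so that $k\ge1$. We may assume $\xi=Q_\xi(U)$ with $U$ uniform. By the Fatou property, there is $0<h<\min\{t_1,p_k\}$ such that $\zeta-\xi^-\notin\mathcal A$, where

$$\zeta:=\max_{i\in[k]}\,(t_i-h)\mathbf 1_{\{U>1-p_i+h\}}.$$

*The gain side.* Let $\mathcal Z$ be the set of bounded nonincreasing functions $z:(0,1)\to\mathbb R_+$ that vanish on $(1-p_1+h,1)$ and satisfy $\zeta-z(U)\in\mathcal A$. This set is midpoint convex by assumption, and it is closed under bounded pointwise convergence. Hence it is convex.

By Helly's selection theorem, $\mathcal Z+L^\infty_+(0,1)$ is closed under a.e. limits of bounded sequences. A convex set with this property is weak\* closed by the Krein–Šmulian theorem [5, Appendix A]. Write $z_\eta:=(Q_\eta)^-$. By monotonicity, the set does not contain $z_\xi$. The Hahn–Banach theorem gives $\psi\in L^1_+(0,1)$ and $\gamma>0$ with

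$$\int_0^1z\psi\ge\int_0^1z_\xi\psi+\gamma\qquad\text{for all }z\in\mathcal Z. \tag{3.4}$$

This is vacuous if $\mathcal Z=\emptyset$. After adding a small constant to $\psi$, normalizing and adjusting $\gamma$, we may assume $\psi>0$ and $\int\psi=1$. Let $u(s)=s$ and $w^-(p)=\int_0^p\psi$, so that $C_{u,w^-}(\eta^-)=\int z_\eta\psi$.

*The loss side.* Let $K>1$ and $p_0:=1$. Give $dv$ the density $K^{1/2-i}$ on $(t_{i-1},t_i)$ and the density $K^{-1/2-k}e^{t_k-t}$ beyond $t_k$. Give $dw^+$ the density $K^j$ on $(p_{j+1},p_j)$ for $0\le j\le k$. The resulting value function is S-shaped. The measure $dv\otimes dw^+$ has density at least $\sqrt K$ on $\Gamma(\xi^+)$, and its mass outside that set is at most $(t_k+1)/\sqrt K$.

Now let $\eta\in\mathcal A$. If $\zeta\preceq\eta^+$, then $z_\eta\in\mathcal Z$ by monotonicity, and (3.4) gives

$$V_\theta(\eta)-V_\theta(\xi)\le(t_k+1)/\sqrt K-\gamma.$$

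Otherwise $\mathbb P(\eta\ge t_i-h)<p_i-h$ for some $i$. Then $\Gamma(\eta^+)$ misses the square $(t_i-h,t_i)\times(p_i-h,p_i)\subset\Gamma(\xi^+)$, and

$$V_\theta(\eta)-V_\theta(\xi)\le(t_k+1)/\sqrt K-h^2\sqrt K+\|\xi\|_\infty.$$

Both bounds are at most $-\gamma/2$ for large $K$, which proves (3.1). ∎

## 4 Representation with zero tolerance

We now take $\lambda=0$, as in [18, 19]. Rescaling $v$ no longer helps, because the two product measures in (2.2) must balance each other.

### 4.1 Reformulation by finite systems

A *diagram* in $[k]^2$ is a union, possibly empty, of the rectangles

$$R_{ij}:=\{(i',j')\in[k]^2:i'\le i,\ j'\ge j\}.$$

An example is the staircase $\Delta_k:=\{(i,j):i\le j\}$. A *product weight* is a measure $\mu$ on $[k]^2$ with masses $\mu_{ij}=a_ib_j$, where $a,b\in\mathbb R^k_+$.

Fix a simple prospect $\xi$ with the notation (3.3). Identify $(i,j)\in[k]^2$ with the loss cell $(t_{i-1},t_i)\times(p_{j+1},p_j)$. Likewise, identify $(i,j)\in[n]^2$ with the gain cell $(s_{i-1},s_i)\times(r_{j+1},r_j)$.

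Since $p_1+r_1\le1$, any diagrams $L\subset[k]^2$ and $G\subset[n]^2$ determine the law of a prospect $\eta=\xi[L,G]$ for which $\Gamma(\eta^+)$ and $\Gamma(\eta^-)$ consist, up to boundaries, of the cells of $L$ and $G$. Thus $\xi[\Delta_k,\Delta_n]$ has the law of $\xi$. The prospect $\xi[R_{ij},R_{i'j'}]$ equals $t_i$ with probability $p_j$, equals $-s_{i'}$ with probability $r_{j'}$, and is zero otherwise.

Call the pair $(L,G)$ *acceptable* if $\xi[L,G]\in\mathcal A$. Consider the following system in product weights $\mu$ on $[k]^2$ and $\nu$ on $[n]^2$:

$$(\mathrm S_\xi)\qquad \mu(\Delta_k)>\nu(\Delta_n),\qquad \mu(L)\le\nu(G)\ \text{ for all acceptable }(L,G). \tag{4.1}$$

The system depends only on which of finitely many pairs are acceptable. The outcomes and probabilities of $\xi$ do not appear in it.

**Theorem 4.1.** *Let $\rho\in\mathcal R$ be relevant. A simple prospect $\xi$ is separated by some $\theta\in\Theta$ if and only if $(\mathrm S_\xi)$ is feasible, and the system then has a solution with all masses positive.*

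*Consequently, the PRGSRs with zero tolerance are exactly the relevant $\rho\in\mathcal R$ for which $(\mathrm S_\xi)$ is feasible at every simple $\xi$ with $\rho(\xi)>0$.*

The proof is given in Appendix A.2.

For relevant $\rho\in\mathcal R$, let $\hat\rho:=\rho^0_{\mathcal U}$ with $\mathcal U=\{\theta:V_\theta\le0\text{ on }\mathcal A\}$. This set is nonempty by Lemma A.1 with $V=0$. Thus $\hat\rho$ is the largest zero tolerance PRGSR below $\rho$. For simple $\xi$, we have $\hat\rho(\xi)>x$ exactly when $(\mathrm S_{\xi-x})$ is feasible.

### 4.2 Prospects with at most four outcomes

The nonempty diagrams in $[2]^2$ are

$$O:=R_{12},\qquad P_1:=R_{11},\qquad P_2:=R_{22},\qquad \Delta_2=P_1\cup P_2,\qquad H:=R_{21}.$$

The next theorem determines $\hat\rho$ on all prospects with at most four outcomes.

**Theorem 4.2.** *Let $\rho\in\mathcal R$ be relevant and let $\xi\notin\mathcal A$ be simple.*

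*(i) If $k\le1$ or $n\le1$, then $(\mathrm S_\xi)$ is feasible. In particular, $\hat\rho=\rho$ on all prospects with at most three outcomes.*

*(ii) If $k=n=2$, then $(\mathrm S_\xi)$ is infeasible if and only if there is a map $\sigma:[2]\to[2]$ such that*

- *$(H,H)$, $(P_1,P_{\sigma(1)})$ and $(P_2,P_{\sigma(2)})$ are acceptable, and*
- *$\sigma$ is a bijection or $(O,O)$ is acceptable.*

**Proof.** An acceptable pair stays acceptable when $L$ shrinks or $G$ grows. Since $\rho$ is relevant and $\xi\notin\mathcal A$, we have $k\ge1$, and every acceptable pair satisfies

$$L\ne\emptyset\Rightarrow G\ne\emptyset,\qquad L\supset\Delta_k\Rightarrow G\not\subset\Delta_n. \tag{4.2}$$

Part (i). Let $K$ be large. If $n=0$, any positive $\mu$ works.

If $k=1$, take $\mu_{11}=1$ and $\nu_{ij}=K^{i-j-1/2}$. Then $\nu(\Delta_n)<1<\nu(G)$ for all $G\not\subset\Delta_n$.

If $n=1$, take $\mu_{ij}=K^{j-i}$ and $\nu_{11}=\mu(\Delta_k)-\frac12$. Then $\mu(L)\le\mu(\Delta_k)-1+k^2/K\le\nu_{11}$ for all $L\not\supset\Delta_k$.

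By (4.2), these choices solve the system. Every translate of a prospect with at most three outcomes falls under one of these cases if it is unacceptable, which gives the last claim.

Part (ii). On $(O,P_1,P_2,\Delta_2,H)$, the positive product weights take exactly the values

$$(o,\ x,\ y,\ x+y-o,\ z)\qquad\text{with } 0<o<\min\{x,y\}\text{ and }oz=xy.$$

The fourth entry equals $\phi(x,y,z):=x+y-xy/z$. This function is symmetric in $x,y$ and nondecreasing in each variable on $\{0<x,y\le z\}$.

Suppose that $\sigma$ exists and the system is feasible. By Theorem 4.1 it has a positive solution. Use primes for the values of $\nu$, so that $z\le z'$. If $\sigma$ is a bijection, we may assume $x\le x'$ and $y\le y'$, whence

$$\phi(x,y,z)\le\phi(x,y,z')\le\phi(x',y',z').$$

Otherwise we may assume $x,y\le y'$ and $o\le o'$. Put $\tilde x:=xy/y'$, so that $\tilde x\le o'z'/y'=x'$. From $(y'-x)(y'-y)\ge0$ we get $x+y\le\tilde x+y'$, whence

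$$\phi(x,y,z)\le\phi(x,y,z')\le\phi(\tilde x,y',z')\le\phi(x',y',z').$$

Both cases contradict $\mu(\Delta_2)>\nu(\Delta_2)$.

Now suppose that no such $\sigma$ exists. Up to interchanging $P_1$ and $P_2$ on either side, one row of the following table applies.

| Unacceptable pairs | Values of $\mu$ | Values of $\nu$ |
|---|---|---|
| $(H,H)$ | $(7,16,16,25,256/7)$ | $(16,20,20,24,25)$ |
| $(P_2,P_1),\ (P_2,P_2)$ | $(3,4,12,13,16)$ | $(4,8,8,12,16)$ |
| $(P_1,P_1),\ (P_2,P_1),\ (O,O)$ | $(2,4,4,6,8)$ | $(1,2,4,5,8)$ |

Indeed, if the first two rows do not apply, some $\sigma$ satisfies the first condition of (ii). Every such $\sigma$ must then be constant and $(O,O)$ must be unacceptable, which is the third row.

In each row, $\mu(\Delta_2)>\nu(\Delta_2)$. Every pair with $\mu(L)>\nu(G)$ is unacceptable, either by (4.2) or by the listed pairs and monotonicity. So the system is feasible. ∎

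**Example 4.1.** Consider the adjusted expected shortfall [2]

$$\rho(\eta)=\max\Big\{\mathbb E[\eta],\ \tfrac43\int_{1/4}^1Q_\eta(p)\,dp-1\Big\}.$$

It is convex and relevant, and it belongs to $\mathcal R$. Describe prospects by four equally likely outcomes, and let $\xi=(-9,-3,1,6)$. The prospects

$$\xi[P_1,P_2]=(-9,0,1,1),\qquad \xi[P_2,P_1]=(-3,-3,0,6),\qquad \xi[H,H]=(-9,-9,6,6)$$

are acceptable, but $\rho(\xi)=1/3$. By Theorem 4.2, no ambiguity set represents $\rho$ with zero tolerance. By Theorem 3.2, a set of S-shaped models represents it with any prescribed positive tolerance.

### 4.3 Absence of axioms of bounded size

Convexity in gains involves three prospects, and the rules in Theorem 4.2 involve at most five. One might hope that more rules of this kind would describe the zero tolerance class. We show that this is impossible.

**Theorem 4.3.** *For every $m\ge1$ there is a relevant $\rho\in\mathcal R$ that is not a PRGSR with zero tolerance, although on every set of $m$ prospects it agrees with one.*

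Hence no family of conditions, even an infinite one, singles out the class among the relevant members of $\mathcal R$ if each condition involves the risks of at most $m$ prospects.

The proof uses two lemmas. The first gives a rule that forces $\mu(\Delta_n)\le\nu(\Delta_n)$. The second shows that a small number of diagrams cannot force this inequality.

**Lemma 4.1.** *Let $\mu,\nu$ be positive product weights on $[n]^2$. If $\mu(R_{ij})\le\nu(R_{ij})$ for all $i\ge j$, then $\mu(\Delta_n)\le\nu(\Delta_n)$.*

**Proof.** Write $\mu_{ij}=a_ib_j$ and $\nu_{ij}=c_id_j$. Let $\bar a_i,\bar c_i$ be the sums over indices at most $i$, and $\bar b_j,\bar d_j$ the sums over indices at least $j$. The hypothesis says that $\bar a_i/\bar c_i\le\bar d_j/\bar b_j$ for $j\le i$. Multiplying by $c_j$ and summing gives $\bar a_i\le\sum_{j\le i}c_j\bar d_j/\bar b_j$. Therefore

$$\mu(\Delta_n)=\sum_ib_i\bar a_i\le\sum_j\frac{c_j\bar d_j}{\bar b_j}\sum_{i\ge j}b_i=\sum_jc_j\bar d_j=\nu(\Delta_n).\qquad∎$$

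**Lemma 4.2.** *Let $n=m^2+m+2$, and let $D_1,\dots,D_m$ be diagrams in $[n]^2$ different from $\Delta:=\Delta_n$. There are product weights with $\mu(\Delta)>\nu(\Delta)$ and $\mu(D_l)\le\nu(D_l)$ for all $l$.*

**Proof.** Pick a cell $(i_l,j_l)$ at which $D_l$ and $\Delta$ differ. For fixed $j$, the indicator of a diagram changes at most once as $i$ increases. Since $n-1>m(m+1)$, there is $q\in[n-1]$ such that

$$\mathbf 1_D(q,j_l)=\mathbf 1_D(q+1,j_l)\quad\text{for all }l\text{ and all }D\in\{D_1,\dots,D_m,\Delta\}. \tag{4.3}$$

Let $I=\{i_1,\dots,i_m,q,q+1\}$ and $J=\{j_1,\dots,j_m,q\}$. Call $\varphi:I\times J\to\mathbb R$ *additive* if $\varphi(i,j)=\alpha_i+\beta_j$, and write $\varphi(D)$ for its sum over $D\cap(I\times J)$. We claim that some additive $\varphi$ satisfies

$$\varphi(D_l)\le0<\varphi(\Delta)\qquad\text{for all }l. \tag{4.4}$$

Suppose not. By Farkas' lemma, there is $f=\sum_ly_l\mathbf 1_{D_l}$ with $y_l\ge0$ such that $E:=f-\mathbf 1_\Delta$ is orthogonal on $I\times J$ to all additive functions. Equivalently, $E$ sums to zero along every row and every column of $I\times J$. We may take $y_l=0$ when $D_l$ misses $I\times J$. Note that $f$ is nonnegative, nonincreasing in $i$ and nondecreasing in $j$.

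By (4.3), $E(q,j)=E(q+1,j)$ for $j\in J\setminus\{q\}$. The zero sums give the same equality for $j=q$, so

$$f(q,q)-1=f(q+1,q)\ge0.$$

Thus $f\ge1$ wherever $i\le q\le j$. It follows that $E\ge0$ on the two lines $i=q$ and $j=q$, and hence $E=0$ on both. Monotonicity of $f$ now yields the following on $I\times J$:

- $E\ge0$ where $i\le q<j$;
- $E=0$ where $j\le q<i$;
- $0\le f\le1$ at all other cells.

Consider the additive function

$$\chi(i,j):=j-i+\tfrac12-n\mathbf 1_{\{j>q\}}+n\mathbf 1_{\{i>q\}}.$$

It never vanishes and is negative in the first region. In the third region it is positive exactly on $\Delta$. So $E\chi\le0$ everywhere, and orthogonality forces $E=0$.

The cell $(\min I,\max J)$ lies in $\Delta$ and in every $D_l$ that meets $I\times J$. Hence $\sum_l y_l=1$. A convex combination of indicators is an indicator only if all terms of positive weight coincide. So some $D_l$ agrees with $\Delta$ on $I\times J$, contrary to the choice of $(i_l,j_l)$. This proves (4.4).

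Subtracting a small constant from $\varphi$ makes $\varphi(D_l)<0$ for every $D_l$ that meets $I\times J$, while $\varphi(\Delta)$ stays positive. Then $\nu=\mathbf 1_{I\times J}$ and $\mu=e^{\kappa\varphi}\mathbf 1_{I\times J}$ are product weights with the required properties for small $\kappa>0$. ∎

**Proof of Theorem 4.3.** Let $n=m^2+m+2$, and let $\xi$ be uniform on $\{\pm1,\dots,\pm n\}$. Put $\pi_j:=(p_j+p_{j+1})/2$. For any prospect $\eta$, define diagrams in $[n]^2$ by

$$L(\eta):=\{(i,j):\mathbb P(\eta^+>i-\tfrac12)>\pi_j\},\qquad G(\eta):=\{(i,j):\mathbb P(\eta^-\ge i-\tfrac12)\ge\pi_j\}.$$

Let

$$\mathcal B:=\{\eta:\eta^+\preceq\eta^-\},\qquad \mathcal N:=\{\eta:L(\eta)\supset\Delta_n\supset G(\eta)\},\qquad \mathcal A:=\mathcal B\setminus\mathcal N.$$

The set $\mathcal B$ is closed downward and closed for convergence in law. The set $\mathcal N$ is closed upward, and it is open by the portmanteau theorem. The only nonnegative member of $\mathcal A$ is $0$. So $\mathcal A$ is the acceptance set of a relevant $\rho\in\mathcal R$.

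We have $\xi\in\mathcal N$, while $\xi[R_{ij},R_{ij}]\in\mathcal A$ for all $i,j$ because $R_{ij}\ne\Delta_n$. By Lemma 4.1, $(\mathrm S_\xi)$ has no positive solution. By Theorem 4.1, $\rho$ is not a PRGSR with zero tolerance.

Now take any prospects $\xi_1,\dots,\xi_m$. Put $\eta_l:=\xi_l-\rho(\xi_l)\in\mathcal A$ and

$$\mathcal U:=\{\theta:V_\theta(\eta_l)\le0\text{ for all }l\}.$$

Then $\rho^0_{\mathcal U}(\xi_l)\le\rho(\xi_l)$. To obtain equality, it suffices to show that each $\zeta\notin\mathcal A$ has $V_\theta(\zeta)>0$ for some $\theta\in\mathcal U$. By Lemma A.1, it is enough to find a weak CPT functional $V$, as defined in Appendix A.1, with $V(\eta_l)\le0<V(\zeta)$ for all $l$.

If $\zeta\notin\mathcal B$, then $\Gamma(\zeta^+)\setminus\Gamma(\zeta^-)$ contains an open square, by right continuity of the tail functions. Let both product measures be Lebesgue measure on that square. Then $V\le0$ on $\mathcal B$ and $V(\zeta)>0$.

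Suppose instead that $\zeta\in\mathcal N$. Since $\eta_l\in\mathcal B$, we have $L(\eta_l)\subset G(\eta_l)$. Since $\eta_l\notin\mathcal N$, one of these two diagrams, say $D_l$, differs from $\Delta_n$. Take $\mu,\nu$ from Lemma 4.2.

Spread the two factors of $\mu$ uniformly over the intervals $(i-\frac12,i-\frac12+h)$ and $(\pi_j,\pi_j+h)$. Spread those of $\nu$ over $(i-\frac12-h,i-\frac12)$ and $(\pi_j-h,\pi_j)$. The resulting functional satisfies

$$V(\eta)\le\mu(L(\eta))-\nu(G(\eta))\qquad\text{for all }\eta,$$

with equality at $\eta=\zeta$ when $h>0$ is small. Therefore $V(\eta_l)\le\mu(D_l)-\nu(D_l)\le0$ and $V(\zeta)\ge\mu(\Delta_n)-\nu(\Delta_n)>0$. ∎

## 5 Application to joint elicitation

In the certainty equivalent questionnaires of [19, Section 3.1], the weighting functions are treated as known. Suppose instead that all three functions are unknown. Suppose also that the decision maker reports only upper bounds $x_l>\operatorname{ess\,inf}A_l$ on the risks of prospects $A_1,\dots,A_m$. The ambiguity set is

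$$\mathcal U=\{\theta\in\Theta:V_\theta(A_l-x_l)\le\lambda\text{ for all }l\in[m]\}.$$

Although its constraints are bilinear, the robust risk has a closed form in the following cases.

**Proposition 5.1.** *Put $A_0=x_0=0$. The formula*

$$\rho^\lambda_{\mathcal U}(\xi)=\min_{0\le l\le m}\Big\{x_l+\sup_{0<p<1}\big(Q_\xi(p)-Q_{A_l}(p)\big)\Big\} \tag{5.1}$$

*holds for all $\xi$ if $\lambda>0$. If $\lambda=0$, it holds for all $\xi$ with at most three outcomes, and it can fail for four.*

**Proof.** The right side is a relevant member of $\mathcal R$. Its acceptance set $\mathcal A$ consists of the prospects $\eta$ with $\eta\preceq A_l-x_l$ for some $l$. By monotonicity, $\mathcal U=\{\theta:V_\theta\le\lambda\text{ on }\mathcal A\}$. The two equalities now follow from Theorems 3.1 and 4.2(i).

For the failure, use the three acceptable prospects of Example 4.1 as data, with $x_l=0$. At $\xi=(-9,-3,1,6)$ the right side of (5.1) equals $1$. The left side is at most $0$ by Theorem 4.2(ii). ∎

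## 6 Concluding remarks

Setting $\lambda=0$ in the preference robust CPT model is a substantive assumption. With positive tolerance, the model implies nothing beyond law invariance, the monetary axioms, the Fatou property and acceptance of the zero position. With zero tolerance, it imposes relevance and a family of further rules. These rules first appear at four outcomes and cannot be reduced to rules of bounded size.

Our characterizations concern arbitrary joint ambiguity sets of continuous functions. We have not determined the class obtained from Cartesian product sets, from inverse S-shaped weighting functions, or from S-shaped value functions at zero tolerance. The exclusions in Theorem 4.2(ii) and Example 4.1 apply to all these smaller classes when $\lambda=0$. Proposition 5.1 does not cover lower bounds on certainty equivalents.

## Appendix A Supplementary materials

### A.1 Restoring strict monotonicity

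A *weak CPT functional* has the form $V(\eta)=C_{v,w^+}(\eta^+)-C_{u,w^-}(\eta^-)$. Here $v,u:\mathbb R_+\to\mathbb R_+$ and $w^\pm:[0,1]\to\mathbb R_+$ are continuous, nondecreasing and zero at $0$, and $v$ is bounded. We will use the bound

$$C_{u,w}(\eta^-)\ge u(s)\,w(F_\eta(-s)),\qquad s>0. \tag{A.1}$$

**Lemma A.1.** *Let $\rho\in\mathcal R$ be relevant and let $V$ be a weak CPT functional. There are $\theta_\kappa\in\Theta$, $0<\kappa<1$, such that $V_{\theta_\kappa}\le V$ on $\mathcal A$ and $V_{\theta_\kappa}\to V$ pointwise as $\kappa\downarrow0$.*

**Proof.** Put $v_0(t)=1-e^{-t}$, $\bar v=v+v_0$ and $\bar w=w^++\mathrm{id}$. Let $\Phi(\eta):=C_{\bar v,\bar w}(\eta^+)$, which is at most $M:=\bar v(\infty)\bar w(1)$. We first construct a gain functional that dominates $\Phi$ on $\mathcal A$.

If $\mathbb P(\eta>h)\le h$, then $\Phi(\eta)\le\bar v(h)\bar w(1)+\bar v(\infty)\bar w(h)$. For each $l\ge1$, choose $h_l\in(0,1)$ that makes this bound at most $4^{-l}M$. Let $B_l$ equal $h_l$ with probability $h_l$ and $0$ otherwise. By relevance $B_l\notin\mathcal A$, so Lemma 2.1 provides $\varepsilon_l$ and $\tau_l$ for $B_l$.

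Define $u_l(s):=s+\min\{1,s/\varepsilon_l\}$. Define a continuous nondecreasing function $w_l$ by $w_l(0)=0$, $w_l(\tau_l(s))=1/(1+s)$ for $s\ge0$, and $w_l=1$ on $[\tau_l(0),1]$. Set

$$u_0:=4M\sum_{l\ge1}2^{-l}u_l,\qquad w_0:=\mathrm{id}+\sum_{l\ge1}2^{-l}w_l,\qquad \Psi(\eta):=C_{u_0,w_0}(\eta^-).$$

The series converge locally uniformly, and $u_0,w_0$ are strictly increasing.

Let $\eta\in\mathcal A$ with $\Phi(\eta)>0$, and choose $l$ with $4^{-l}M<\Phi(\eta)\le4^{1-l}M$. Then $\mathbb P(\eta>h_l)>h_l$, so $F_\eta(y)\le F_{B_l}(y+\varepsilon_l)$ for all $y\ge-\varepsilon_l$. By (2.4), $F_\eta(-s)>\tau_l(s)$ for some $s>\varepsilon_l$. Now (A.1) gives $C_{u_l,w_l}(\eta^-)\ge1$, whence $\Psi(\eta)\ge4^{1-l}M$. Thus $\Phi\le\Psi$ on $\mathcal A$.

Let $\theta_\kappa$ have the loss pair $(v+\kappa^2v_0,\ w^++\kappa^2\mathrm{id})$ and the gain pair $(u+\kappa u_0,\ w^-+\kappa w_0)$, with the weighting functions normalized as in Section 2. Then $\theta_\kappa\in\Theta$. By bilinearity, $V_{\theta_\kappa}\to V$ pointwise and $V_{\theta_\kappa}\le V+\kappa^2(\Phi-\Psi)$. ∎

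### A.2 Proof of Theorem 4.1

**Step 1 (necessity).** Suppose that $\theta$ separates $\xi$. Let $\mu_{ij}$ and $\nu_{ij}$ be the masses of the cells under $dv\otimes dw^+$ and $du\otimes dw^-$. These are positive product weights, and $V_\theta(\xi[L,G])=\mu(L)-\nu(G)$. Hence they solve $(\mathrm S_\xi)$.

**Step 2 (construction).** Conversely, let $\mu_{ij}=a_ib_j$ and $\nu_{ij}=c_id_j$ solve $(\mathrm S_\xi)$. Then $k\ge1$. If $n=0$, any $\theta$ with $V_\theta\le0$ on $\mathcal A$ separates $\xi$, and Lemma A.1 with $V=0$ provides one. So let $n\ge1$. After a small increase of $c_1$, we may assume $c_1>0$. Put $M:=\mu([k]^2)$.

Choose $\varepsilon,\tau$ in Lemma 2.1 to serve all the unacceptable prospects $\xi[L,G]$. Choose $0<h\le\varepsilon$ smaller than all side lengths of the cells, with $h\le\tau(s_n+h)$. Define four measures by spreading masses uniformly:

- $dv$ has mass $a_i$ on $(t_i-h,t_i)$;
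- $dw^+$ has mass $b_j$ on $(p_j-h,p_j)$;
- $du$ has mass $c_i$ on $(s_{i-1},s_{i-1}+h)$;
- $dw^-$ has mass $d_j$ on $(r_{j+1},r_{j+1}+h)$.

Add to $dw^-$ the mass $M/c_1$ spread on $(r_1,r_1+h)$, which lies in $(0,1)$ because $h<p_1$. Also add to it $\kappa>0$ times Lebesgue measure. Finally, modify $u$ beyond $s_n$, keeping it continuous and nondecreasing, so that $\kappa\tau(s)u(s)\ge M$ for $s\ge s_n+h$.

The resulting weak CPT functional satisfies

$$V(\xi)\ge\mu(\Delta_k)-\nu(\Delta_n)-\kappa\sum_ic_i>0$$

when $\kappa$ is small.

**Step 3 (acceptance).** We show that $V(\eta)\le0$ for every $\eta\in\mathcal A$. The loss term of $V$ is at most $M$. By (A.1), the gain term is at least $M$ unless

$$F_\eta(-h)<r_1+h\qquad\text{and}\qquad F_\eta(-s)<\tau(s)\ \text{ for all }s\ge s_n+h. \tag{A.2}$$

So assume (A.2), and define the diagrams

$$L:=\{(i,j):\mathbb P(\eta>t_i-h)>p_j-h\},\qquad G:=\{(i,j):F_\eta(-s_{i-1}-h)\ge r_{j+1}+h\}.$$

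By construction, $V(\eta)\le\mu(L)-\nu(G)$. It remains to prove that $\zeta:=\xi[L,G]$ is acceptable. By the choice of $\varepsilon$ and $\tau$, this follows from

$$F_\eta(y)\le F_\zeta(y+h)+\tau(y^-)\qquad\text{for all }y. \tag{A.3}$$

For $y\le-s_n-h$, inequality (A.3) follows from (A.2). For $y\ge t_k-h$, it holds because $F_\zeta(y+h)=1$. In between we have $\tau(y^-)\ge h$, and there are two cases.

Suppose that $-s_i-h<y\le-s_{i-1}-h$ with $i\in[n]$. Let $j$ be the least index with $(i,j)\in G$, or $j=n+1$ if there is none. Then $F_\zeta(y+h)\ge r_j$. Moreover $F_\eta(y)<r_j+h$, by (A.2) if $j=1$ and because $(i,j-1)\notin G$ otherwise.

Suppose that $t_{i-1}-h\le y<t_i-h$ with $i\in[k]$. If $L$ has no cell with first coordinate $i$, then $F_\zeta(y+h)=1$. Otherwise let $j$ be the least index with $(i,j)\in L$. Then $F_\zeta(y+h)=1-p_j$ and $F_\eta(y)<1-p_j+h$.

This proves (A.3).

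**Step 4 (conclusion).** We have $V\le0$ on $\mathcal A$ and $V(\xi)>0$. Lemma A.1 therefore gives a model in $\Theta$ that separates $\xi$. Step 1 then supplies a positive solution of $(\mathrm S_\xi)$. The last assertion of the theorem follows from Proposition 2.1. ∎
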